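\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Onr}{\Omega_{\mathrm{nr}}}

\begin{document}

\title{A Linearly Convergent Merit Function Approach\\ for Evolution Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diouane proved that a class of evolution strategies driven by a merit function has Clarke stationary limit points under relaxable and unrelaxable constraints, provided that the directions of its unsuccessful iterations turn out to be dense. We modify the step-size and restoration rules of that class and remove the density hypothesis: with probability one, every accumulation point is stationary.

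Our main result is a rate. When the merit function is weakly convex and satisfies a {\L}ojasiewicz inequality, the whole sequence converges. When the exponent is $1/2$, accuracy $\varepsilon$ is reached after $O(\log(1/\varepsilon))$ function evaluations, with a constant polynomial in the dimension. This covers nonconvex programs under the second-order sufficient condition, without strict complementarity, and generic nonsmooth weakly convex semialgebraic programs.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{prob}
\min f(x)\quad\text{s.t.}\quad x\in\Onr,\qquad c_i(x)\le 0,\quad i=1,\dots,r,
\end{equation}
where $f$ and the $c_i$ are locally Lipschitz on $\R^n$ and only their values are available. The inequalities are relaxable: the algorithm may violate them, and the violation is measured by $g=\sum_i\max(c_i,0)$. An equality is written as two opposite inequalities. The set $\Onr$ is unrelaxable, so no function is evaluated outside it. Throughout, $\Onr$ is the closure of its interior and $f\ge f_{\rm low}$ on $\Onr$. Unrelaxable linear equalities can be removed by working in the affine hull.

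An evolution strategy (ES) samples offspring around a mean, selects some of them as parents, and recombines the parents into a new mean. Diouane, Gratton and Vicente \cite{DGV1,DGV2} made such methods globally convergent by tying the step size to a sufficient decrease test. Diouane \cite{D} added relaxable constraints through the merit function $f+\bar\delta g$ and the restoration phase of Gratton and Vicente \cite{GV}. His main result \cite[Theorem~4.5]{D} concerns a limit $x_*$ of unsuccessful iterates. It assumes that restoration occurs finitely often, that a set of linearized feasible directions at $x_*$ has nonempty interior, and that the limits of the unsuccessful directions are dense in this set. It concludes that $f^\circ(x_*;v)\ge0$ for all Clarke tangent vectors $v$ with $g^\circ(x_*;v)\le0$. The density hypothesis cannot be checked in advance, and the interior hypothesis excludes regular equality constraints. No rate is given.

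Density hypotheses also appear in constrained direct search \cite{AD06,AD09,FLLR}. They can be avoided by a covering step \cite{ABB} or a random exploration step \cite{GH}, which give conclusions stronger than Clarke stationarity but no linear rate. The complexity bound of \cite{PRS} for nonsmooth direct search contains a factor $\varepsilon^{1-n}$. Linear convergence of ES's is known for classes of unconstrained problems \cite{AAGM,Gi}. For linear constraints it was derived in \cite{AAH}, assuming the stability of a Markov chain.

The obstacle to a rate is that the merit function has a curved kink at a typical solution, so its cone of descent directions closes as the solution is approached. For black-box functions of this kind, Davis and Jiang \cite{DJ} obtain a dimension-free bound of $O(\log^3(1/\varepsilon))$ subgradient evaluations near a minimizer with quadratic growth and an active manifold; see also \cite{KL}. For weakly convex functions, the cutting plane method of \cite{DDLPY} uses gradients and spends a logarithmically growing number of them on each descent step.

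In this paper we keep the ES generation of \cite{D}, with any distribution and weights, but run a second ES with $2n+1$ parents before the step size may be reduced. Restoration becomes an update of the penalty parameter. We prove two results.
\begin{itemize}
\item For locally Lipschitz data, the conclusion of \cite[Theorem~4.5]{D} holds almost surely, together with feasibility, at every accumulation point where $\Onr$ has a hypertangent vector. The density and interior hypotheses are dropped, and finiteness of restoration follows from a constraint qualification (Theorem~\ref{th:global}).
\item If $\Onr$ is convex and the merit function is weakly convex with a {\L}ojasiewicz exponent, the iterates have finite length. For exponent $1/2$ they converge linearly \emph{in the number of evaluations} (Theorem~\ref{th:linear}). The solution need not be isolated, and no active manifold is assumed.
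\end{itemize}
The algorithm is the same in both cases and uses no constant of the problem. To our knowledge this is the first complete proof of linear convergence of an ES under nonlinear constraints. Methods that model smooth $f$ and $c_i$ separately can of course converge fast, but we know of no earlier $O(\log(1/\varepsilon))$ bound for nonsmooth weakly convex black boxes.

Section~\ref{sec:probe} presents the second ES and Section~\ref{sec:main} the complete algorithm. Global convergence is proved in Section~\ref{sec:global} and linear convergence in Section~\ref{sec:linear}. Section~\ref{sec:concl} concludes, and the Appendix proves the two lemmas of Section~\ref{sec:probe}.

\section{An ES for testing the step size}\label{sec:probe}

The density hypothesis cannot simply be deleted from \cite{D}. Run that algorithm on $f(x)=\|x\|^2$ without constraints, with $\lambda$ independent symmetric directions, keeping $\sigma_k$ after a success and multiplying it by $\beta<1$ after a failure. With probability at least $2^{-\lambda}$ all directions point uphill, and then so does their weighted mean. Hence $\E\sum_k\sigma_k\le2^\lambda\sigma_0/(1-\beta)$. As the directions are bounded, a distant start gives a nonstationary limit with probability close to one. Huang and Zhang \cite{HZ} analyse this phenomenon for direct search. We therefore ask for more evidence before reducing the step size.

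Fix $\tau>0$, and let $M=\tau f+g$ on $\Onr$ and $M=+\infty$ elsewhere. This is the merit function of \cite{D} divided by $\bar\delta=1/\tau$. Fix also $x\in\Onr$ and $\sigma>0$. We write $B(x,\sigma)$ for the closed Euclidean ball.

\begin{definition}
A point $y$ is \emph{acceptable} if
\[
\|y-x\|\le2\sigma\qquad\text{and}\qquad M(y)+\|y-x\|^2\le M(x)+\sigma^2 .
\]
An acceptable point is \emph{successful} if $M(y)\le M(x)-\sigma^2$, and \emph{neutral} otherwise.
\end{definition}

Every neutral point satisfies
\begin{equation}\label{neutral}
\|y-x\|\le\sqrt2\,\sigma,\qquad |M(y)-M(x)|\le\sigma^2 .
\end{equation}
Let $A$ be an invertible matrix. We identify $z\in\R^n$ with the point $x+Az$ and apply the same adjectives to both. Put $\mu=2n+1$.

\medskip
\noindent\textbf{Algorithm 1 (Probe).} Given $M,x,\sigma,A$, set $\omega=1$.
\begin{description}
\item[Step 1.] Let $m_0$ be the centre of the cube $[0,\omega/n]^n$ and $s=\omega/(4n^{3/2})$. Draw three independent points from $\mathcal N(m_0,s^2I)$ conditioned on this cube. If one of them is an unacceptable point of $\Onr$, halve $\omega$ and repeat this step. Otherwise set $T=\lceil10^5n\mu/s^2\rceil$.
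\item[Step 2.] For $t=0,\dots,T-1$, draw offspring from $\mathcal N(m_t,s^2I)$ until $\mu$ acceptable ones $z^1,\dots,z^\mu$ are found. If one of these parents is successful or has $\|z^i\|_\infty>2$, stop and return it. Otherwise set
\[
m_{t+1}=\frac1\mu\sum_{i=1}^\mu z^i+\zeta_t,\qquad \zeta_t\sim\mathcal N(0,s^2I/\mu).
\]
\item[Step 3.] Return \emph{timeout}.
\end{description}

All points of $\Onr$ close to $x$ are acceptable, and they form a set of positive measure. So the probe ends almost surely. Every point drawn counts as one evaluation.

The probe should not time out when all neutral points can be improved by a common translation or homothety.

\begin{definition}
For $\theta\ge0$, condition $D(\theta)$ holds if there is a field $V(y)=v-\theta(y-x)$ such that, for every neutral $y$, the segment $[y,y+V(y)]$ consists of acceptable points and $y+V(y)$ is successful.

For $\omega_0\in(0,1]$, a probe is \emph{$\omega_0$-proper} if $x+A[0,1/n]^n\subset\Onr$ and all points of $x+A[0,\omega_0/n]^n$ are acceptable.
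\end{definition}

\begin{lemma}\label{lem:timeout}
Suppose that $D(0)$ holds, or that the probe is $\omega_0$-proper and $D(\theta)$ holds with $\theta\le10^{-10}\omega_0^4n^{-10}$. Then the probability of a timeout is at most $1/10$.
\end{lemma}

\begin{lemma}\label{lem:cost}
The number $X$ of evaluations in an $\omega_0$-proper probe satisfies $(\E X^2)^{1/2}=O(n^7\omega_0^{-5/2})$, with an absolute constant.
\end{lemma}

Neither bound depends on $A$, on a Lipschitz constant, or on the width of the descent cone. The first rests on the fact that selection cannot push the mean against $V$, while the noise $\zeta_t$ makes it diffuse. The second holds because this noise makes Step~2 a reversible Markov chain. That chain is a Gibbs sampler with $\mu$ replicated variables, as in \cite{DGR}. Its one-parent version is the proximal or In-and-Out sampler \cite{LST,KVZ}.

\section{A linearly convergent ES for general constraints}\label{sec:main}

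The matrix $A$ is carried from one iteration to the next by a simplex with vertices $x_k,p^1,\dots,p^n$. At all times $A=[\,p^1-x_k,\dots,p^n-x_k\,]$. A vertex is exchanged when this doubles the volume, as for barycentric spanners \cite{AK} and the geometry steps of model-based methods \cite{CSV}. In iteration $k$, the notions of Section~\ref{sec:probe} refer to $x_k$, $\sigma_k$ and the merit function $M_k$ with parameter $\tau_k$.

\medskip
\noindent\textbf{Algorithm 2 (Main).} Choose $\sigma_0,\tau_0>0$, a population size $\lambda$, and affinely independent points $x_0,p^1,\dots,p^n\in\Onr$. For $k=0,1,\dots$:
\begin{description}
\item[Step 1 (shrinking).] For each $i$, replace $p^i$ by $(p^i+x_k)/2$ as long as $\|p^i-x_k\|>2\sigma_k$ or $p^i$ is an unacceptable point of $\Onr$.
\item[Step 2 (ES generation).] As in \cite{D}, draw $\lambda$ offspring from any distribution, rank them by $M_k$, and form a weighted mean of the best ones. If it is successful, go to Step~4.
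\item[Step 3 (probing).] Call the iteration \emph{flagged} if $g(x_k)>\sqrt{\sigma_k}+1/(k+1)$. Set $b_k=\lceil\log(k+2)\rceil$ if it is flagged and $b_k=1$ if not. Run Algorithm~1 repeatedly. When it returns a neutral point $x_k+Az$, substitute that point for a vertex $p^i$ with $|z_i|>2$; this is an \emph{exchange}. Stop when a successful point is returned, or when the timeouts of this iteration outnumber its exchanges by $b_k$.
\item[Step 4 (update).] If a successful point $y$ was found, the iteration is successful. Set
\[
x_{k+1}=y,\qquad\sigma_{k+1}=2\sqrt{M_k(x_k)-M_k(y)},\qquad\tau_{k+1}=\tau_k .
\]
In the simplex, substitute $y$ for the vertex at which its barycentric coordinate is largest in absolute value, and call the other vertices $p^1,\dots,p^n$.

Otherwise the iteration is unsuccessful. Set $x_{k+1}=x_k$ and $\sigma_{k+1}=\sigma_k/2$. If it is flagged, call it a \emph{restoration} and set $\tau_{k+1}=\tau_k/2$. If not, set $\tau_{k+1}=\tau_k$.
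\end{description}

During Step~3 the columns of $A$ have norm at most $2\sigma_k$, and each exchange at least doubles $|\det A|$. Hence every iteration ends almost surely. Step~4 divides $|\det A|$ by at most $n+1$. Note also that $\|x_{k+1}-x_k\|\le2\sigma_k$ always, and that $\sigma_{k+1}\ge2\sigma_k$ after a success.

\section{Global convergence}\label{sec:global}

We begin with the step size. Let $\Phi_k=\tau_k(f(x_k)-f_{\rm low})+g(x_k)+\sigma_k^2/4\ge0$.

\begin{lemma}\label{lem:sigma}
For all $k$, $\Phi_k-\Phi_{k+1}\ge\sigma_k^2/6$. Hence $\sum_k\sigma_k^2\le6\Phi_0$ and $\sigma_k\to0$.
\end{lemma}
\begin{proof}
After a success, $\sigma_{k+1}^2/4$ equals the decrease of $M_k$, so $\Phi_k-\Phi_{k+1}=\sigma_k^2/4$. Otherwise $\Phi_k-\Phi_{k+1}\ge3\sigma_k^2/16$.
\end{proof}

Let $q_k$ be the probability that iteration $k$ is successful, given the history before it. We call $k$ \emph{favourable} if $q_k\ge8/9$, and write $\mathcal U$ for the set of unfavourable indices.

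\begin{lemma}\label{lem:iter}
If every probe of iteration $k$ satisfies the hypothesis of Lemma~\ref{lem:timeout}, then $q_k\ge1-9^{-b_k}$. This is the case if there are a unit vector $d$ and $\eta\ge4\sigma_k$ with
\begin{equation}\label{slope}
M_k(y+td)\le M_k(y)-\eta t\qquad\text{for all neutral $y$ and }0<t\le\sigma_k/2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $Z$ be the running number of timeouts minus exchanges. Since $\frac1{10}\cdot9+\frac9{10}\cdot\frac19=1$, the process $9^Z$, set to zero when a successful point is found, is a nonnegative supermartingale starting at $1$. It reaches $9^{b_k}$ with probability at most $9^{-b_k}$.

Under \eqref{slope} we check $D(0)$ with $v=\sigma_kd/2$. By \eqref{neutral}, $\|y+td-x_k\|\le2\sigma_k$ and $\|y+td-x_k\|^2\le\|y-x_k\|^2+4\sigma_kt$. So $y+td$ is acceptable. Moreover $M_k(y+v)\le M_k(y)-2\sigma_k^2\le M_k(x_k)-\sigma_k^2$.
\end{proof}

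Favourable iterations tend to increase the step size, so they cannot dominate. Part (b) below is a counting argument familiar from probabilistic direct search \cite{GRVZ}.

\begin{lemma}\label{lem:path}
With probability one:
\begin{enumerate}
\item[(a)] there are $\epsilon_a\to0$ such that $\displaystyle\sum_{a\le k<b}\sigma_k\le2\sum_{a\le k<b,\;k\in\mathcal U}\sigma_k+\epsilon_a$ for all $a<b$;
\item[(b)] $|\mathcal U\cap[0,k)|\ge\frac7{16}k-o(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_k$ be the indicator of success. Then
\[
\sigma_{k+1}-\sigma_k\ge\sigma_k\bigl(\tfrac32S_k-\tfrac12\bigr)\ge\tfrac56\sigma_k-\tfrac43\sigma_k\mathbf 1_{\{k\in\mathcal U\}}+\tfrac32\sigma_k(S_k-q_k).
\]
By Lemma~\ref{lem:sigma}, the martingale $\sum_k\sigma_k(S_k-q_k)$ is bounded in $L^2$, so it converges almost surely. Summing over $a\le k<b$ and using $\sigma_b\to0$ gives (a).

Since $\sigma_k\ge\sigma_02^{\,2\sum_{j<k}S_j-k}$ is bounded, $\sum_{j<k}S_j\le k/2+O(1)$. By the strong law for martingales, $\sum_{j<k}q_j\le k/2+o(k)$. So at most $\frac9{16}k+o(k)$ indices below $k$ are favourable.
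\end{proof}

We use the same stationarity notions as \cite{AD06,D}. A vector $d$ is \emph{hypertangent} at $x\in\Onr$ if $y+td'\in\Onr$ for all $y\in\Onr$ near $x$, all $d'$ near $d$ and all small $t>0$. For such $d$, the Clarke--Jahn derivative of a locally Lipschitz function $h$ is
\[
h^\circ(x;d)=\limsup_{y\to x,\;y\in\Onr,\;t\downarrow0}\frac{h(y+td)-h(y)}t .
\]
If hypertangent vectors exist, their closure is the Clarke tangent cone $T^{\rm CL}(x)$, and $h^\circ(x;\cdot)$ extends to it by continuity \cite{AD06}. They exist at every point when $\Onr$ is convex.

\begin{definition}
A point $x\in\Onr$ is \emph{regular} if for each $j$ with $c_j(x)\ge0$ there is a hypertangent $d$ such that $c_j^\circ(x;d)<0$, and $c_i^\circ(x;d)\le0$ for all $i$ with $c_i(x)\ge0$ and $c_i\not\equiv-c_j$.
\end{definition}

This follows from the extended Mangasarian--Fromovitz condition. That condition asks for $C^1$ equality constraints with independent gradients, and for a hypertangent $d$ orthogonal to these gradients with $c_i^\circ(x;d)<0$ for the active and violated inequalities. A small perturbation of this $d$ serves when $c_j$ belongs to an equality.

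\begin{theorem}\label{th:global}
Let $\tau_*=\lim_k\tau_k$. With probability one, the following statements hold.
\begin{enumerate}
\item[(i)] Every accumulation point $x_*$ of $\{x_k\}$ that has a hypertangent vector satisfies $(\tau_*f+g)^\circ(x_*;v)\ge0$ for all $v\in T^{\rm CL}(x_*)$.
\item[(ii)] If there are finitely many restorations, every accumulation point is feasible. At the points of (i), $f^\circ(x_*;v)\ge0$ for all $v\in T^{\rm CL}(x_*)$ with $g^\circ(x_*;v)\le0$.
\item[(iii)] If there are infinitely many restorations, the points of (i) are Clarke stationary for $g$ on $\Onr$, and no accumulation point of the restoration iterates is regular.
\end{enumerate}
In particular, (ii) applies whenever $\{x_k\}$ is bounded and its accumulation points are regular.
\end{theorem}
\begin{proof}
(i) If not, $(\tau_*f+g)^\circ(x_*;d)<0$ for some hypertangent unit vector $d$. Since $\tau_k\to\tau_*$ and $\sigma_k\to0$, there are $\eta,\delta>0$ such that \eqref{slope} holds for all large $k$ with $x_k\in B(x_*,2\delta)$. These indices are favourable. Choose $a$ large with $x_a\in B(x_*,\delta)$ and $2\epsilon_a\le\delta$. By Lemma~\ref{lem:path}(a) and induction, all later iterates stay in $B(x_*,2\delta)$. Then $\mathcal U$ is finite, contrary to Lemma~\ref{lem:path}(b).

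(ii) Let $j=j(k)$ be the last unsuccessful iteration before $k$. As $\sigma_k\to0$, we have $j\to\infty$. The step size at least doubles at each iteration between $j$ and $k$, so $\|x_k-x_j\|\le2\sum_{j<i<k}\sigma_i\le2\sigma_k$. For large $k$, iteration $j$ is not flagged, so $g(x_j)\to0$. This proves feasibility. The second claim follows from (i), $\tau_*>0$ and $(\tau_*f+g)^\circ\le\tau_*f^\circ+g^\circ$.

(iii) Here $\tau_*=0$, so the first claim is (i). Since $\sum_k9^{-\log(k+2)}<\infty$, Lemma~\ref{lem:iter} and the Borel--Cantelli lemma show that only finitely many restorations admit $d$ and $\eta\ge4\sigma_k$ satisfying \eqref{slope}.

Suppose that a subsequence of restoration iterates tends to a regular point $x_*$. Along a further subsequence, $c_j(x_k)>\sqrt{\sigma_k}/r$ for a fixed $j$. Then $c_j(x_*)\ge0$, and by Lipschitz continuity $c_j>0$ on $B(x_k,2\sigma_k)$ for large $k$. On this ball, the constraints with $c_i\equiv-c_j$ or $c_i(x_*)<0$ do not contribute to $g$. Take the vector $d$ given by regularity, normalized. Uniformly for neutral $y$ and $0<t\le\sigma_k/2$,
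\[
M_k(y+td)-M_k(y)\le t\bigl(c_j^\circ(x_*;d)+o(1)\bigr).
\]
So \eqref{slope} holds with a fixed $\eta>0$ along the subsequence, a contradiction.
\end{proof}

\section{Linear convergence}\label{sec:linear}

In this section $\Onr$ is convex. All vertices of the simplex then stay in $\Onr$, and they are acceptable throughout Steps~2 and~3. We write $\partial M$ for the Fr\'echet subdifferential of $M$, which accounts for the normal cone of $\Onr$.

\subsection{The rate}

\begin{lemma}\label{lem:wc}
Write $x,\sigma,M$ for $x_k,\sigma_k,M_k$. Let $M+\nu\|\cdot\|^2$ be convex on a closed ball $U\supset B(x,4\sigma)$, where $\nu\ge1$. Put $\omega_0=1/(20\nu)$ and $\Gamma=4\cdot10^{10}\omega_0^{-4}n^{10}$.
\begin{enumerate}
\item[(a)] Let $p$ be a convex combination of points of $B(x,4\sigma)$ at which $M\le M(x)+4\sigma^2$. Then $x+t(p-x)$ is acceptable for $0\le t\le\omega_0$. In particular, all probes of iteration $k$ are $\omega_0$-proper.
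\item[(b)] If $G:=M(x)-M(\bar y)-4\nu\|\bar y-x\|^2\ge\Gamma\sigma^2$ for some $\bar y\in U$, then $k$ is favourable.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The convex function $M+\nu\|\cdot-x\|^2-M(x)$ vanishes at $x$ and is at most $20\nu\sigma^2$ at $p$. So it is at most $\sigma^2$ at $x+t(p-x)$, which lies in $B(x,2\sigma)$. The set $x+A[0,1/n]^n$ is contained in the simplex, which gives the last claim.

(b) Let $\varrho=\|\bar y-x\|$ and $P=G/2+2\varrho^2$. For neutral $y$ and $t\in[0,1]$ put $y_t=y+t(\bar y-y)$. Weak convexity and \eqref{neutral} give
\begin{align*}
M(y_t)&\le M(y)+t\bigl(M(\bar y)-M(y)+\nu\|\bar y-y\|^2\bigr)\\
&\le M(y)-t\bigl(G+2\nu\varrho^2-5\nu\sigma^2\bigr)\;\le\;M(y)-tP .
\end{align*}
Also $\|y_t-x\|^2\le\|y-x\|^2+t\varrho^2\le\|y-x\|^2+tP$. Let $\theta=2\sigma^2/P\le4/\Gamma$. Since $P\ge2\varrho\sqrt G$, we have $\theta\varrho\le\sigma/2$, so $\|y_t-x\|\le2\sigma$ for $t\le\theta$. Thus $y_t$ is acceptable for $t\le\theta$, and $y_\theta$ is successful. This is $D(\theta)$ with $v=\theta(\bar y-x)$. Now apply (a) and Lemma~\ref{lem:iter}.
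\end{proof}

\begin{theorem}\label{th:linear}
Let $\Onr$ be convex. With probability one, the following holds. Suppose that there are finitely many restorations, and let $M$ be the final merit function. Let $x_*$ be an accumulation point of $\{x_k\}$. Suppose that there are a closed ball $U$ centred at $x_*$, an integer $\nu\ge1$, $\eta>0$ and $\alpha\in[1/2,1)$ such that
\begin{enumerate}
\item[(H1)] $M+\nu\|\cdot\|^2$ is convex on $U$;
\item[(H2)] $\|\xi\|^2\ge\eta\,(M(y)-M(x_*))^{2\alpha}$ whenever $y\in U$, $M(y)>M(x_*)$ and $\xi\in\partial M(y)$.
\end{enumerate}
Then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to x_*$.

If $\alpha=1/2$, the number $N_\varepsilon$ of evaluations after which all iterates lie in $B(x_*,\varepsilon)$ satisfies
\[
\limsup_{\varepsilon\downarrow0}\frac{N_\varepsilon}{\log(1/\varepsilon)}\le C\,(\lambda+n^8\nu^3)\,n^{10}\nu^4\Bigl(1+\frac\nu\eta\Bigr),
\]
where $C$ is an absolute constant.
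\end{theorem}
\begin{proof}
Consider only indices after the last restoration, and put $W_k=M(x_k)-M(x_*)+\sigma_k^2/4$. As $M(x_k)$ decreases to $M(x_*)$, we have $0<W_k\to0$. By Lemma~\ref{lem:sigma},
\begin{equation}\label{W}
W_k-W_{k+1}\ge\sigma_k^2/6 .
\end{equation}

\emph{Unfavourable iterations.} Let $U'$ be the ball concentric with $U$ of half its radius. Let $k\in\mathcal U$ be large, with $x_k\in U'$. Let $\bar y$ minimize $M+4\nu\|\cdot-x_k\|^2$ on $U$. Strong convexity and Lemma~\ref{lem:wc}(b) give
\[
3\nu\|\bar y-x_k\|^2\le M(x_k)-M(\bar y)-4\nu\|\bar y-x_k\|^2\le\Gamma\sigma_k^2 .
\]
Hence $M(x_k)-M(\bar y)\le\frac73\Gamma\sigma_k^2$, and $\bar y$ is interior to $U$. The vector $8\nu(x_k-\bar y)$ therefore belongs to $\partial M(\bar y)$, and its squared norm is at most $22\nu\Gamma\sigma_k^2$. By (H2) and $\sigma_k\le1$,
\begin{equation}\label{Wsigma}
W_k\le\Lambda\sigma_k^{1/\alpha},\qquad\text{where }\Lambda=3\Gamma+(22\nu\Gamma/\eta)^{1/(2\alpha)} .
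\end{equation}

\emph{Finite length.} We use the usual desingularization argument \cite{AB}. For $k$ as above, \eqref{W}, \eqref{Wsigma} and concavity give
\[
W_k^{1-\alpha}-W_{k+1}^{1-\alpha}\ge(1-\alpha)W_k^{-\alpha}\frac{\sigma_k^2}6\ge\frac{1-\alpha}{6\Lambda^\alpha}\,\sigma_k .
\]
So if $a$ is large and $x_a,\dots,x_{b-1}\in U'$, Lemma~\ref{lem:path}(a) yields
\[
\sum_{a\le k<b}\sigma_k\le\frac{12\Lambda^\alpha}{1-\alpha}\,W_a^{1-\alpha}+\epsilon_a .
\]
The right side tends to zero as $a\to\infty$. Choosing $a$ large with $x_a$ close to $x_*$, we see by induction that the iterates never leave $U'$. Hence $\sum_k\sigma_k<\infty$ and $x_k\to x_*$.

\emph{Number of iterations.} Let $\alpha=1/2$. For large $k\in\mathcal U$, \eqref{W} and \eqref{Wsigma} give $W_{k+1}\le(1-\frac1{6\Lambda})W_k$. By Lemma~\ref{lem:path}(b), $\limsup k^{-1}\log W_k\le-7/(96\Lambda)$. Since $\|x_k-x_*\|\le2\sum_{j\ge k}\sigma_j\le4\sum_{j\ge k}\sqrt{W_j}$,
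\begin{equation}\label{rate}
\limsup_{k\to\infty}\frac1k\log\|x_k-x_*\|\le-\frac1{30\Lambda},\qquad\Lambda=O\bigl(n^{10}\nu^4(1+\nu/\eta)\bigr).
\end{equation}

\emph{Number of evaluations.} By Theorem~\ref{th:global}(ii), $g(x_*)=0$. So $g(x_k)$ decays geometrically, and $b_k=1$ for large $k$.

At the start of a late iteration $k$, each vertex $p$ was acceptable in iteration $k-1$. Both cases of Step~4 then give $\|p-x_k\|\le4\sigma_k$ and $M(p)\le M(x_k)+4\sigma_k^2$. By Lemma~\ref{lem:wc}(a), Step~1 halves each column of $A$ at most $H=\lceil\log_2(20\nu)\rceil$ times.

Thus Steps~1 and~4 together divide $|\det A|$ by at most $(n+1)2^{nH}$. Each exchange at least doubles $|\det A|$, which stays bounded. So the first $k$ iterations contain at most $k(nH+\log_2(n+1))+O(1)$ exchanges. An iteration with $b_k=1$ and $j$ exchanges runs at most $2j+1$ probes. The first $k$ iterations therefore run $O(nHk)$ probes as $k\to\infty$.

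All but finitely many probes are $\omega_0$-proper, and this property is determined when the probe starts. By Lemma~\ref{lem:cost} and the strong law for martingale differences with bounded second moments, the $\omega_0$-proper probes have average cost $O(n^7\nu^{5/2})$ in the limit. This holds almost surely for all integers $\nu$ at once. Steps~1 and~2 cost $O(nH+\lambda)$ per iteration. The long-run cost per iteration is thus $O(\lambda+n^8\nu^3)$, and \eqref{rate} completes the proof.
\end{proof}

\subsection{Two classes of problems}

Suppose that the data are $C^2$ and $\Onr$ is polyhedral. At a feasible point $x_*$, let $I$ be the set of active relaxable constraints and $\mathcal T$ the tangent cone of $\Onr$. A \emph{multiplier} is a vector $\kappa\in\R^I_+$ such that $L=f+\sum_{i\in I}\kappa_ic_i$ satisfies $\nabla L(x_*)^Td\ge0$ for all $d\in\mathcal T$. The \emph{second-order sufficient condition} for $\kappa$ requires $d^T\nabla^2L(x_*)d>0$ for all nonzero $d\in\mathcal T$ with $\nabla f(x_*)^Td\le0$ and $\nabla c_i(x_*)^Td\le0$, $i\in I$.

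\begin{corollary}
With probability one, if $\{x_k\}$ is bounded and its accumulation points are regular, then it converges to a feasible stationary point with $N_\varepsilon=O(\log(1/\varepsilon))$ in each of the following cases.
\begin{enumerate}
\item[(a)] The data are $C^2$, $\Onr$ is polyhedral, $\tau_0$ is drawn from a distribution with a density, and some accumulation point satisfies the second-order sufficient condition for a multiplier of least $\infty$-norm.
\item[(b)] The set $\Onr$ is compact, convex and semialgebraic. The $c_i$ and $f_0$ are semialgebraic and locally weakly convex, and $f(x)=f_0(x)+v^Tx$ with $v$ outside a Lebesgue null set.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{th:global}, restoration is finite and the accumulation points are feasible and stationary. Let $x_*$ be one of them, in case (a) the given one. In both cases (H1) holds, and so, for $y,y'$ near $x_*$ and $\xi\in\partial M(y)$,
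\begin{equation}\label{subgrad}
M(y)-M(y')\le\|\xi\|\,\|y-y'\|+\nu\|y-y'\|^2 .
\end{equation}
It remains to prove (H2) with $\alpha=1/2$. Write $y=x_*+d\in\Onr$ and $e=M(y)-M(x_*)$.

(a) Stationarity of $M$ provides a multiplier of $\infty$-norm at most $1/\tau_*$, so $\tau_*\|\kappa\|_\infty\le1$. Points satisfying the sufficient condition are strict local minimizers, so there are countably many. As $\tau_*=2^{-j}\tau_0$ for some $j$, almost surely $\tau_*\|\kappa\|_\infty<1$. Near $x_*$,
\[
e\ge\tfrac12\tau_*d^T\nabla^2L(x_*)d+(1-\tau_*\|\kappa\|_\infty)\,g(y)+o(\|d\|^2).
\]
Suppose that $e\le o(\|d\|^2)$ along a sequence $d\to0$. Then $g(y)=O(\|d\|^2)$ and $f(y)\le f(x_*)+o(\|d\|^2)$, so any limit of $d/\|d\|$ violates the sufficient condition. Hence $\|d\|^2=O(e)$.

The function $\phi(d)=\tau_*\nabla f(x_*)^Td+\sum_{i\in I}\max(\nabla c_i(x_*)^Td,0)$ is polyhedral and sublinear, and $\phi(d)\le e+O(\|d\|^2)=O(e)$. By Hoffman's bound \cite{Ho}, there is $\bar d\in\mathcal T$ with $\phi(\bar d)\le0$ and $\|d-\bar d\|=O(e)$. Fix $t\in(0,1)$ and put $y'=x_*+t^2d+t(1-t)\bar d$. Then $y'\in\Onr$ for small $d$, and $y'-x_*=td+O(e)$. For $h=f$ and $h=c_i$, Taylor expansion gives
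\[
h(y')-h(x_*)=t^2\bigl(h(y)-h(x_*)\bigr)+t(1-t)\nabla h(x_*)^T\bar d+o(e).
\]
Hence $M(y')-M(x_*)\le t^2e+o(e)$. Also $\|y'-y\|\le C_1(1-t)\sqrt e$ with $C_1$ independent of $t$. Choose $t$ with $\nu C_1^2(1-t)\le1/3$. Then \eqref{subgrad} gives $C_1\|\xi\|\ge\sqrt e/3$ for $y$ near $x_*$.

(b) We use the following result of Drusvyatskiy, Ioffe and Lewis \cite{DIL}. For a lower semicontinuous semialgebraic function and almost every vector $w$, the inverse of the limiting subdifferential is given near $w$ by finitely many analytic maps with distinct values. For weakly convex functions the limiting and Fr\'echet subdifferentials agree. Apply this to the merit functions built from $f_0$, for the countably many values $\tau=2^{-j}\tau_0$. For almost every $v$, we obtain $\|y-x_*\|\le C_2\|\xi\|$ for all $y$ near $x_*$ and $\xi\in\partial M(y)$. Now \eqref{subgrad} with $y'=x_*$ gives $e=O(\|\xi\|^2)$.
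\end{proof}

In case (b) with an exceptional $v$, the whole sequence still converges. Indeed, a semialgebraic function that is continuous on its closed domain satisfies (H2) for some $\alpha<1$ \cite{BDL}.

\section{Conclusion}\label{sec:concl}

Testing the step size with an auxiliary ES removes the density hypothesis from the merit function approach. Carrying the geometry of that ES in a simplex keeps the average cost of an iteration bounded as the descent cone closes. This gives linear convergence on nonsmooth, nonconvex constrained problems.

The results concern Algorithm~2 and not the unmodified method of \cite{D}. The rate is asymptotic, its constants are far too large to guide an implementation, and we have run no numerical tests. Lowering the degree of the polynomial and extending the rate beyond weak convexity remain open.

\appendix
\section{Appendix}

Let $K$ be the set of acceptable $z$, and let $N$ be the set of neutral $z$ with $\|z\|_\infty\le2$. A generation of the probe is \emph{completed} if all its parents lie in $N$. Write $\gamma_m$ for the law $\mathcal N(m,s^2I)$. From the mean $m$, a generation is completed with probability $(\gamma_m(N)/\gamma_m(K))^\mu$. Given completion, the parents are independent with law $\gamma_m(\cdot\mid N)$. In an $\omega_0$-proper probe, Step~1 ends with $\omega\ge\omega_0/2$.

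\subsection{Proof of Lemma~\ref{lem:timeout}}

Condition on the outcome of Step~1. We may assume that $N$ has positive measure, since otherwise no generation is completed. Put
\[
R=2\sqrt n,\qquad Q=\mu R^2/s^2\ge192n,\qquad\ell=\frac R{32Q}=\frac{s^2}{32\mu R}.
\]
Then $N\subset B(0,R)$ and $25000\,Q\le T\le25001\,Q$. In an $\omega_0$-proper probe, $Q\le768n^5\omega_0^{-2}$. So under either hypothesis, $3\theta R^2\le\ell^2$.

Let $w=A^{-1}v$, $h=\min(1,\ell/\|w\|)$ (with $h=1$ if $w=0$), and $F(z)=z+h(w-\theta z)$. By $D(\theta)$, $F(N)\subset K$. If $h=1$, then moreover $F(N)\cap N=\emptyset$.

Fix $m$ with $\|m\|\le2R$. Let $\E_N$ denote expectation under $\gamma_m(\cdot\mid N)$, and put $b=\E_Nz-m$ and $\Delta=F(z)-z$. A change of variables and Jensen's inequality give
\begin{equation}\label{jensen}
\begin{aligned}
s^2\log\frac{\gamma_m(F(N))}{\gamma_m(N)}&\ge ns^2\log(1-h\theta)-\E_N\Bigl[\Delta^T(z-m)+\tfrac12\|\Delta\|^2\Bigr]\\
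&\ge-h\,w^Tb-2\ell^2 .
\end{aligned}
\end{equation}
The second line uses three bounds: $ns^2\log(1-h\theta)\ge-\theta R^2$, $\;-z^T(z-m)\le\|m\|^2/4\le R^2$, and $\frac12\|\Delta\|^2\le\ell^2+\theta R^2$.

Let $u=w/\|w\|$, or any unit vector if $w=0$. Define
\[
\psi(m)=(u^Tm+2R)^2\,\mathbf 1_{\{\|m\|\le2R\}}\in[0,16R^2].
\]
Put $\chi=\mu\log(\gamma_m(K)/\gamma_m(N))$, so that $p=1-e^{-\chi}$ is the probability that the generation is not completed. Let $m'$ be the next mean. We claim that
\begin{equation}\label{drift}
\E[\psi(m');\text{ completed}]\ge\psi(m)+\frac{R^2}{4Q}-273R^2p .
\end{equation}

If $h=1$, then $|w^Tb|\le3R\ell$, and \eqref{jensen} gives $\gamma_m(F(N))\ge\gamma_m(N)/2$. As $F(N)$ and $N$ are disjoint subsets of $K$, we get $p\ge1-(2/3)^3>1/2$. The right side of \eqref{drift} is then negative.

If $h<1$, then $hw=\ell u$. The left side of \eqref{jensen} is at most $s^2\chi/\mu$, so $u^Tb\ge-32R\chi-2\ell$. Since $0\le u^Tm+2R\le4R$,
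\begin{align*}
\E[(u^Tm'+2R)^2\mid\text{completed}]&\ge(u^Tm+2R+u^Tb)^2+\frac{s^2}\mu\\
&\ge\psi(m)-256R^2\chi+\frac{s^2}{2\mu}.
\end{align*}
If $\|m'\|>2R$, the noise $\zeta$ has $\|\zeta\|>R$, and $(u^Tm'+2R)^2\le16\|\zeta\|^2$. This event contributes at most
\[
\frac{16\,\E\|\zeta\|^4}{R^2}=\frac{4(n+2)s^4}{\mu^2}\le\frac{s^2}{4\mu},
\]
because $n+2\le\mu$ and $s\le1/4$. Therefore
\[
\E[\psi(m')\mid\text{completed}]\ge\psi(m)+\frac{R^2}{4Q}-256R^2\chi .
\]
Multiplying by $1-p$ and using $(1-p)\chi\le p$ proves \eqref{drift}.

Let $\mathcal A_t$ be the event that the first $t$ generations are completed and $m_0,\dots,m_t\in B(0,2R)$. Multiply \eqref{drift} by $\mathbf 1_{\mathcal A_t}$, take expectations, and sum over $t<T$. The probe stops at most once, so
\[
16R^2\ge T\,\frac{R^2}{4Q}\,\PP(\mathcal A_T)-273R^2 .
\]
Hence $\PP(\mathcal A_T)<1/20$. A timeout outside $\mathcal A_T$ requires $\|\zeta_t\|>R$ for some $t<T$. By Chernoff's bound, this has probability at most $T2^{n/2}e^{-Q/4}\le25001\,Qe^{-Q/5}<1/20$. \qed

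\subsection{Proof of Lemma~\ref{lem:cost}}

First fix $\omega$. Let $\varphi_s$ be the density of $\mathcal N(0,s^2I)$, and let $\bar z$ be the mean of $z^1,\dots,z^\mu$. A completed generation has the substochastic transition density
\[
P(m,m')=\gamma_m(K)^{-\mu}\int_{N^\mu}\prod_{i=1}^\mu\varphi_s(z^i-m)\;\varphi_{s/\sqrt\mu}(m'-\bar z)\,dz^1\cdots dz^\mu .
\]
Since $\sum_i\|z^i-m\|^2=\sum_i\|z^i-\bar z\|^2+\mu\|\bar z-m\|^2$, the function $\gamma_m(K)^\mu P(m,m')$ is symmetric in $m$ and $m'$. The same is then true for the $t$-step density $P^t$. For $t\ge1$,
\[
P^t(m,m_0)\le\sup\varphi_{s/\sqrt\mu}\cdot\frac{\gamma_m(N)}{\gamma_m(K)}\le\Bigl(\frac{\sqrt\mu}{2s}\Bigr)^n\frac{\gamma_m(N)}{\gamma_m(K)},
\]
because the first generation must be completed. Also $\int\gamma_m(N)\,dm=\operatorname{vol}N\le4^n$. Using the symmetry and $\mu-2n=1$, we get
\[
\int\gamma_m(K)^{-2n}P^t(m_0,m)\,dm=\gamma_{m_0}(K)^{-\mu}\int\gamma_m(K)P^t(m,m_0)\,dm\le\gamma_{m_0}(K)^{-\mu}\Bigl(\frac{2\sqrt\mu}s\Bigr)^n .
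\]
By H\"older's inequality and $\mu\le3n$,
\[
\E\bigl[\gamma_{m_t}(K)^{-2};\text{ generation $t$ is reached}\bigr]\le\frac{2\sqrt\mu}{s}\,\gamma_{m_0}(K)^{-3}.
\]
This is also true for $t=0$. The number of draws in generation $t$ is a sum of $\mu$ geometric variables with parameter $\gamma_{m_t}(K)$, so its conditional second moment is at most $2\mu^2\gamma_{m_t}(K)^{-2}$. The cost of Step~2 therefore has second moment at most $4T^2\mu^{5/2}s^{-1}\gamma_{m_0}(K)^{-3}$.

By Markov's inequality, the cube in Step~1 has $\gamma_{m_0}$-measure at least $3/4$. Its points all lie in $\Onr$, so Step~1 ends at a given $\omega$ with probability at most $(\frac43\gamma_{m_0}(K))^3$. This cancels the factor $\gamma_{m_0}(K)^{-3}$. Finally, $T^2\mu^{5/2}s^{-1}=O(n^{14}\omega^{-5})$. Summing over the dyadic $\omega\in[\omega_0/2,1]$ and adding the $O(\log(2/\omega_0))$ evaluations of Step~1 gives $\E X^2=O(n^{14}\omega_0^{-5})$. \qed

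\end{document}
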